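# An Iterated-Logarithm Hierarchy for Two-Stage Active Nearest Neighbors

Claude

*Autonomous unpublished manuscript*

## Abstract

A two-stage active learner uses $n$ pilot labels to choose an acceptance region, and then spends its remaining budget there. The $k$-nearest neighbor scheme of Rittler and Chaudhuri pays a factor $d_{\mathrm{VC}}\log n$ to locate this region, and they ask whether other strategies can do better. We determine the minimax rate of this protocol up to constants, under their smoothness and margin conditions. The VC-dimension can be removed, but the logarithm cannot. With $J$ regions, all chosen at once, $\log n$ is replaced by exactly the $J$-fold iterated logarithm. Hence $\log^* n-O(1)$ regions are necessary and sufficient for the best two-stage rate. The lower bound holds for arbitrary regions on a discrete space, and for regions built from nearest-neighbor-sized balls on the uniform cube. Some such condition is needed: when the marginal has no atoms, one finely perforated region removes the logarithm.

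## 1. Introduction

Many active learners discard the points on which they are confident, and sample the rest in proportion to the marginal distribution. Rittler and Chaudhuri (2023) apply this idea once. They label $n$ random points, form a region around the places where the $k$-nearest neighbor ($k$-NN) vote is close, and request $m$ further labels, mostly from that region. A vote counts as close if it is within about $\sqrt{d_{\mathrm{VC}}\log(n)/k}$ of $1/2$. They observe that the logarithm cannot be removed from the uniform convergence bound behind this threshold, and leave open whether a different strategy gains more.

A lower bound on uniform convergence does not settle this question. A classifier may err on a small set, and its acceptance region need not come from a confidence band. We therefore allow any rule for choosing the region and any final classifier. We also allow $J$ regions, each with its own budget.

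Let $\alpha$ and $\beta$ be the smoothness and margin exponents, and put $\theta=\alpha\beta/(2\alpha+1)$. For $m\ge n$, we show that the minimax disagreement with the Bayes optimal classifier has order

$$
\left(\frac1m\left(\frac{\ell_J(n)}{n}\right)^{\theta}\right)^{\theta},
$$

where $\ell_J$ is the $J$-fold iterated logarithm, truncated below at 1. The constants do not depend on $J$. In effect, a learner with $J$ regions gets the value of only $n/\ell_J(n)$ of its pilot labels. For $\alpha=\beta=1$ and $m=n$, the rates are as follows.

| Regions | Minimax disagreement |
|---|---|
| $0$ (passive) | $n^{-1/3}$ |
| $1$ | $n^{-4/9}(\log n)^{1/9}$ |
| $2$ | $n^{-4/9}(\log\log n)^{1/9}$ |
| $\log^* n$ or more | $n^{-4/9}$ |

Our upper bound is attained by a nearest neighbor vote in every separable metric space. Our lower bound hides difficult points at a tower of different confidence levels. We show that $J$ regions must neglect one of $J+1$ such levels, however they are adapted to the pilot sample.

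## 2. Related Work

Chaudhuri and Dasgupta (2014) introduced the smoothness condition used here, and analyzed passive $k$-NN under the margin condition (Audibert and Tsybakov, 2007). We use their tie-breaking rule and their way of analyzing a single vote. The closest work is Rittler and Chaudhuri (2023), which we compare with ours in Section 5.4. The necessity of the logarithm for uniform convergence of conditional probabilities is due to Balsubramani et al. (2019).

For sequential learners, minimax excess risks are known up to logarithms (Minsker, 2012; Locatelli et al., 2017; Ndjia Njike and Siebert, 2021). Denis et al. (2022) sample from a shrinking sequence of uncertainty regions. These results do not restrict the learner to two stages. Two-step designs appear in Castro et al. (2005), and geometric sums of exponents arise in batched nonparametric bandits (Jiang and Ma, 2024). The exponent $\theta+\theta^2$ at $m=n$ is what such recursions suggest. Our main contribution is the exact dependence on $J$.

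Iterated logarithms also describe best-arm identification with few rounds (Agarwal et al., 2017). There, each further logarithm requires another round of feedback, whereas here the number of rounds is always two. Sampling less often as confidence grows is an established idea (Abe and Long, 1999; Beygelzimer et al., 2009). Our lower bound builds on Assouad's method and on the random placement of hard cells used by Kpotufe et al. (2022).

## 3. Preliminaries

### 3.1 Setting

Let $\mu$ be a Borel probability measure on a separable metric space $(\mathcal X,\rho)$. Write $\eta(x)=\mathbb P(Y=1\mid X=x)$, $f=\eta-1/2$ and $g^*=\mathbb 1[f\ge0]$. For $s\in\{0,1\}$, the loss of a classifier $g$ is

$$
D_s(g)=\int |f|^s\,\mathbb 1[g\ne g^*]\,d\mu .
$$

Thus $D_0$ is the disagreement with $g^*$, and $2D_1$ is the excess risk.

**Definition 1.** We call $\eta$ "admissible" if, for all $x,x'\in\mathcal X$ and $t>0$,

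$$
|f(x)-f(x')|\le L\,\mu\big(B^o(x,\rho(x,x'))\big)^\alpha,
\qquad \mu(|f|\le t)\le Ct^\beta .
$$

Here $B^o$ is an open ball, and $\alpha,\beta,L,C$ are fixed and positive. We assume $\alpha\beta\le1$, since otherwise $|f|$ is bounded away from zero (Appendix A). We use the notation

$$
b=2\alpha+1,\qquad \gamma=\alpha\beta,\qquad \theta=\frac\gamma b,\qquad \theta_s=\frac{\gamma+\alpha s}{b}<1 .
$$

Throughout, $m\ge n\ge n_0$. The threshold $n_0$ and all implied constants depend only on $\alpha,\beta,L,C$, and on the dimension in statements about the cube.

### 3.2 Two-Stage Learners

**Definition 2.** A "$J$-region learner" knows $(\mathcal X,\rho,\mu)$ and the parameters above, and may randomize. It proceeds as follows.

1. It observes $n$ i.i.d. labeled points.
2. It chooses measurable sets $R_1,\dots,R_J$ of positive mass, and nonnegative integers $m_1,\dots,m_{J+1}$ with sum at most $m$. We set $R_{J+1}=\mathcal X$.
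3. For each $j$, it receives $m_j$ independent draws from $\mu(\cdot\mid R_j)$, each with a fresh label.
4. It outputs any classifier.

The algorithm of Rittler and Chaudhuri is a 1-region learner. Given the first stage, we denote the expected number of second-stage points in a set $A$ by

$$
\Lambda(A)=\sum_{j=1}^{J+1}m_j\,\mu(A\mid R_j).
$$

### 3.3 Neighborhoods and Iterated Logarithms

Let $N_q(x)$ be the part of the distribution of mass exactly $q$ that is nearest to $x$, with ties broken at random. Appendix A gives the formal definition.

Let $\ell_0(n)=n$ and $\ell_{j+1}(n)=\max(1,\ln\ell_j(n))$. Let $\log^*n$ be the first $j$ with $\ell_j(n)=1$. For $J<\log^*n$, define

$$
T_0=1,\qquad T_j=\ell_{J+1-j}(n)\quad(1\le j\le J+1).
$$

Then $T_1=\ell_J(n)$ and $T_{J+1}=n$. For $1\le j\le J$ we have

$$
T_{j+1}=e^{T_j}\ge2T_j,\qquad 2^{j-1}\le T_j\le\ln n. \tag{1}
$$

## 4. Active Algorithm

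For the upper bounds we may assume $L\ge1$. We may also assume $J<\log^*n$, because $J=\log^*n-1$ already gives $\ell_J(n)\le e$.

### 4.1 How Large Should a Region Be?

The design comes from the following heuristic. A region that misses each difficult point with probability about $e^{-T}$ needs mass about $(T/n)^\theta$. With one region, a missed point falls back to passive sampling, which is worse by a power of $n$. This forces $T\approx\log n$.

Now add a smaller, more densely sampled region. A point missed by the new region falls back to the old one, which is worse by only a power of $\log n$. The new region can therefore use $T\approx\log\log n$. Repeating this reasoning gives the sequence (1).

### 4.2 Specification of the Acceptance Regions

For $1\le j\le J$, put

$$
p_j=(64T_j/n)^{1/b},\qquad k_j=\lceil T_jp_j^{-2\alpha}\rceil,\qquad \Delta_j=Lp_j^\alpha .
$$

Let $\hat f_j(z)$ be the average label of the $k_j$ nearest first-stage neighbors of $z$, minus $1/2$. Define

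$$
R_j=\{z:|\hat f_j(z)|\le5\Delta_j\}.
$$

**Lemma 1.** *There is a constant $C_1$ such that the following hold for $1\le j\le J$, with $u_j=C_1p_j^\gamma$.*

*(a) If $|f(z)|\le3\Delta_j$, then $\Pr(z\notin R_j)\le3e^{-T_j}$.*

*(b) $\Pr(\mu(R_j)>u_j)\le e^{-T_j}$.*

Neither statement requires the votes to be accurate at all points simultaneously, so no VC-dimension appears.

### 4.3 Algorithm

Set $m_j=\lfloor m2^{-j-1}\rfloor$ for $j\le J$. Set $m_{J+1}=\lfloor m/2\rfloor$ and $u_{J+1}=1$. For $1\le j\le J+1$, let

$$
q_j=(16T_{j-1}u_j/m_j)^{1/b},\qquad k'_j=\lceil T_{j-1}q_j^{-2\alpha}\rceil .
$$

> **Algorithm 1**
>
> 1. Draw $n$ labeled points and form $R_1,\dots,R_J$. Set $R_{J+1}=\mathcal X$.
> 2. Draw $m_j$ labeled points from each $R_j$ of positive mass, and pool these samples.
> 3. To predict at $x$, find the least index $j=j(x)$ for which $N_{q_j}(x)$ contains at least $k'_j$ pooled points. Return the $k'_j$-NN vote of the pooled sample. If no such index exists, return 1.

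## 5. Guarantees

### 5.1 The Minimax Rate

Define

$$
\Psi_s(n,m,J)=\left(\frac1m\left(\frac{\ell_J(n)}n\right)^\theta\right)^{\theta_s},
\qquad \Psi_s(n,m,\infty)=(mn^\theta)^{-\theta_s}.
$$

In all lower bounds we assume $C\ge C_0$, where $C_0$ depends only on $\alpha,\beta,L$ and, for the cube, its dimension.

**Theorem 1.** *Let $m\ge n\ge n_0$, $J\ge0$ and $s\in\{0,1\}$.*

*(a) On every space, and for every admissible $\eta$, Algorithm 1 satisfies $\mathbb E D_s\lesssim\Psi_s(n,m,J)$.*

*(b) There is a finite ultrametric probability space on which every $J$-region learner has $\mathbb E D_s\gtrsim\Psi_s(n,m,J)$ for some admissible $\eta$.*

The quantity $\ell_J(n)$ stays bounded exactly when $\log^*n-J$ is bounded above. This gives the following.

**Corollary 1.** *The minimax loss with $J_n$ regions is within a constant factor of the minimax loss with arbitrarily many regions if and only if $J_n\ge\log^*n-O(1)$.*

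### 5.2 Regions Built from Balls

The same hierarchy holds under the uniform distribution, for regions of the kind that nearest neighbor methods produce.

**Definition 3.** A measurable region is "solid" if it is a union of balls, each of mass at least $\tau=m^{-1/b}$.

Up to constants, $\tau$ is the mass of a neighborhood used by optimally tuned passive $k$-NN on $m$ points.

**Theorem 2.** *Let $\mu$ be uniform on $[0,1]^d$ with the sup metric, and suppose $\alpha d\le1$ and $\alpha\beta d<1$. For $m\ge n\ge n_0$ and $J\ge0$,*

$$
\inf\ \sup_{\eta\text{ admissible}}\ \mathbb E D_s\asymp\Psi_s(n,m,J),
$$

*where the infimum is over $J$-region learners whose regions are solid.*

On this space, the smoothness condition is Hölder continuity with exponent $\alpha d$, up to the value of the constant.

### 5.3 Removing the Logarithm

Solidity cannot be dropped from Theorem 2. Without atoms, a region can imitate a lower sampling rate by occupying a fraction of each small neighborhood.

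**Theorem 3.** *If $\mu$ has no atoms, some 1-region learner that predicts by a nearest neighbor vote has $\mathbb E D_s\lesssim\Psi_s(n,m,\infty)$ for every admissible $\eta$. In the setting of Theorem 2, no learner improves on this order in the worst case, whatever the number and shape of its regions.*

### 5.4 Discussion of Optimality

Theorem 2 of Rittler and Chaudhuri has a hypothesis implying

$$
L(k/n)^\alpha\lesssim\sqrt{\big(d_{\mathrm{VC}}\log n+\log(1/\delta)\big)/k}.
$$

For fixed $d_{\mathrm{VC}}$ and $\delta\ge n^{-O(1)}$, this forces $k\lesssim n^{2\alpha/b}(\log n)^{1/b}$. The term $k^{-\beta/2}$ in their Corollary 1 is then at least $n^{-\theta}$ up to logarithms, which is the optimally tuned passive rate. At $m=n$, Theorem 1 improves this to $n^{-\theta-\theta^2}(\log n)^{\theta^2}$ within the same sampling protocol.

Their regularity assumption excludes atoms, so Theorems 2 and 3 answer their question in their own setting. By their Lemma 2, their region is solid with high probability when $k\ge n^{2\alpha/b}$. No other choice of a single solid region avoids the logarithm, whatever classifier follows it. More regions reduce the logarithm, and perforation removes it.

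Our bounds concern expectations, but they also constrain guarantees of their form. If the disagreement is at most $a+\delta$ with probability $1-\delta$, then its expectation is at most $a+2\delta$.

## 6. Conclusion

We have determined, up to constants, how the accuracy of two-stage active classification depends on the two label budgets and the number of acceptance regions. Our learners know the marginal and the smoothness and margin parameters. We have not determined how many regions are needed when these parameters are unknown, or the minimax loss at a fixed confidence level.

## A. Tie-Breaking and Single Votes

Attach to each sample point $z$ an independent uniform variable $\xi\in[0,1]$. Order the neighbors of $x$ lexicographically by $(\rho(x,z),\xi)$. Define

$$
F_x(z,\xi)=\mu\big(B^o(x,\rho(x,z))\big)+\xi\,\mu\{z':\rho(x,z')=\rho(x,z)\}.
$$

This is the randomized distribution function of the distance to $x$. It is nondecreasing in the neighbor order, and it is uniform on $[0,1]$ when $z\sim\mu$.

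We set $N_q(x)=\{F_x\le q\}$, and extend $\mu$ and $\Lambda$ to pairs $(z,\xi)$ by taking products with the uniform measure. Three facts follow.

- The set $N_q(x)$ has mass $q$.
- If $N_q(x)$ contains at least $k$ sample points, it contains the $k$ nearest ones.
- Every $(z,\xi)\in N_q(x)$ satisfies $|f(z)-f(x)|\le Lq^\alpha$.

In particular, $q\le C(|f(x)|+Lq^\alpha)^\beta$. If $\alpha\beta>1$, a small constant $q$ then bounds $|f(x)|$ away from zero, as claimed in Section 3.1.

**Lemma 2.** *Let $L,T\ge1$, $\Delta=Lq^\alpha$ and $k\ge Tq^{-2\alpha}$. Let $\hat f+1/2$ be the average of independent labels at $k$ given points of $N_q(x)$. For $y\ge2\Delta$,*

$$
\Pr\big(|\hat f-f(x)|\ge y\big)\le2\exp\big(-Ty^2/(2\Delta^2)\big).
$$

*Proof.* The bias is at most $\Delta\le y/2$. Hoeffding's inequality gives the bound $2e^{-ky^2/2}$, and $k\ge T/\Delta^2$. ∎

**Lemma 3.** *For $\Delta>0$ and $T\ge1$,*

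$$
\int_{|f|\ge2\Delta}|f|^s\exp\big(-Tf^2/(2\Delta^2)\big)\,d\mu\lesssim\Delta^{\beta+s}e^{-T}.
$$

*Proof.* For $i\ge1$, the set $\{2^i\Delta\le|f|<2^{i+1}\Delta\}$ contributes at most $C(2^{i+1}\Delta)^{\beta+s}e^{-T4^i/2}$. Use $T4^i/2\ge T+4^i/4$ and sum over $i$. ∎

## B. Proofs of the Upper Bounds

We use the following Chernoff bound. A sum of independent Bernoulli variables with mean $a$ falls below $a/2$ with probability at most $e^{-a/8}$.

### B.1 Controlling the Acceptance Regions

*Proof of Lemma 1.* We have $np_j\ge32k_j$ and $np_j\ge n^{2\alpha/b}$. Thus, for each $z$, its $k_j$ nearest neighbors lie in $N_{p_j}(z)$ except with probability at most $n^{-2}$.

For (a), exclusion from $R_j$ requires a deviation of at least $2\Delta_j$. By Lemma 2 and (1), its probability is at most $2e^{-2T_j}+n^{-2}\le3e^{-T_j}$.

For (b), a point with $|f(z)|\ge10\Delta_j$ enters $R_j$ only after a deviation of at least $|f(z)|/2$. Apply Lemma 2, and then Lemma 3 with $\Delta=2\Delta_j$, to obtain

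$$
\mathbb E\,\mu\big(R_j\cap\{|f|\ge10\Delta_j\}\big)\lesssim p_j^\gamma e^{-T_j}+n^{-2}\lesssim p_j^\gamma e^{-T_j}.
$$

The last step uses $p_j^\gamma\ge1/n$ and $e^{-T_j}\ge1/n$. The rest of $R_j$ has mass at most $C(10\Delta_j)^\beta\lesssim p_j^\gamma$. Markov's inequality gives (b) for large enough $C_1$. ∎

### B.2 Second-Stage Samples

By (1), $2^jT_{j-1}u_j\lesssim(\ln n)^2(\ln n/n)^\theta$ for $j\le J$, and the right side tends to zero. Also $m_j\ge m2^{-j-2}$ for $j\le J$, and $m_{J+1}\ge m/4$. For $n\ge n_0$ it follows that

$$
q_j\le\tau\le p_j\quad(1\le j\le J),\qquad q_j\le p_{j-1}\quad(2\le j\le J+1). \tag{2}
$$

In every case $q_j^b\le64\ln(n)/m$, so $k'_j$ is at least a fixed positive power of $m$. The Chernoff bound therefore gives, conditionally on the first stage,

$$
\Lambda(N_{q_j}(x))\ge2k'_j
\ \Longrightarrow\
\Pr\big(N_{q_j}(x)\text{ has fewer than }k'_j\text{ points}\big)\le m^{-2}. \tag{3}
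$$

**Lemma 4.** *Let $j\le J$ and $|f(x)|\le2\Delta_j$. With probability at least $1-7e^{-T_j}$, we have $\Lambda(N_{q_j}(x))\ge4k'_j$. For $j=J+1$, this inequality holds surely for every $x$.*

*Proof.* The definitions give $m_jq_j/u_j=16T_{j-1}q_j^{-2\alpha}\ge8k'_j$. This settles the case $j=J+1$.

For $j\le J$, (2) shows that $|f|\le3\Delta_j$ on $N_{q_j}(x)$. By Lemma 1(a), the expected fraction of this neighborhood outside $R_j$ is at most $3e^{-T_j}$. That fraction exceeds $1/2$ with probability at most $6e^{-T_j}$. Outside this event and the event of Lemma 1(b), we have $\Lambda(N_{q_j}(x))\ge m_jq_j/(2u_j)\ge4k'_j$. ∎

### B.3 Bounding the Loss

*Proof of Theorem 1(a).* By Lemma 4 and (3), the index $j(x)$ is undefined with probability at most $m^{-2}\le\Psi_s(n,m,\infty)$.

Fix $j$ and put $\Delta'_j=Lq_j^\alpha$. We split the loss on the event $j(x)=j$ into two parts.

First consider points with $|f(x)|\ge2\Delta'_j$. Condition on the first stage and on the second-stage instances and tie-breakers. These determine $j(x)$ and leave the second-stage labels independent. An error requires a deviation of at least $|f(x)|$. By Lemmas 2 and 3, these points contribute $O(q_j^{\gamma+\alpha s}e^{-T_{j-1}})$.

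Next consider points with $|f(x)|<2\Delta'_j$. The integral of $|f|^s$ over them is $O(q_j^{\gamma+\alpha s})$. If $j\ge2$, then $|f(x)|\le2\Delta_{j-1}$ by (2). The event $j(x)=j$ requires level $j-1$ to have too few points, which has probability at most $8e^{-T_{j-1}}$ by Lemma 4 and (3). If $j=1$, the factor $e^{-T_0}$ is a constant.

Combining the two parts,

$$
\mathbb E D_s\lesssim m^{-2}+\sum_{j=1}^{J+1}q_j^{b\theta_s}e^{-T_{j-1}},
\qquad
q_j^b\lesssim\frac{2^jT_{j-1}}m\left(\frac{T_j}n\right)^\theta .
$$

The term $j=1$ is $O(\Psi_s(n,m,J))$. For $j\ge2$, (1) gives $2^j\le4T_{j-1}$ and $T_j=e^{T_{j-1}}$. The $j$th term is therefore at most a constant times

$$
\Psi_s(n,m,\infty)\,T_{j-1}^2\,e^{-(1-\theta\theta_s)T_{j-1}}
\lesssim\frac{\Psi_s(n,m,\infty)}{T_{j-1}}.
$$

By (1), these terms sum to $O(\Psi_s(n,m,\infty))$. ∎

On the cube we use two standard facts. A ball of radius $r$ has mass at most $(2r)^d$, and at least $r^d$ if $r\le1$. By Vitali's lemma, any family of balls of bounded radii has a disjoint subfamily whose five-fold dilates cover the union of the family.

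*Proof of the upper bound in Theorem 2.* For $j\le J$, replace $R_j$ by the union $\bar R_j$ of all open balls of mass $\tau$ that have at least half their mass in $R_j$. This region is solid. Vitali's lemma gives $\mu(\bar R_j)\le2\cdot10^d\mu(R_j)$, so Lemma 1(b) holds for $\bar R_j$ after enlarging $C_1$.

Let $|f(x)|\le2\Delta_j$. Since $\tau\le p_j$, the argument of Lemma 4 shows that at least half of $N_\tau(x)$ lies in $R_j$, except with probability $6e^{-T_j}$. In that case $\bar R_j$ contains $N_{q_j}(x)$ up to a null set, by (2). Thus Lemma 4 still holds, and the preceding proof applies. ∎

*Proof of the upper bound in Theorem 3.* Run the first stage of Algorithm 1 with $J=\log^*n-1$. The resulting measure $\Lambda$ has a bounded, strictly positive density $\lambda$ with respect to $\mu$. Put $a=\lambda/\sup\lambda$.

Take a refining sequence of finite partitions that generates the Borel sets. Since $\mu$ has no atoms, we can choose $A_\nu$ with $\mu(A_\nu\cap E)=\int_Ea\,d\mu$ for each part $E$ of the $\nu$th partition. To make this choice measurable in the data, use a fixed nested family of subsets of each $E$, indexed by mass.

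Every bounded measurable $\phi$ can be approximated in $L^1(\mu)$ by functions constant on these parts. Hence $\int_{A_\nu}\phi\,d\mu\to\int a\phi\,d\mu$. For every $x$ and $j$, it follows that

$$
m\,\mu\big(N_{q_j}(x)\mid A_\nu\big)\longrightarrow
\frac{m\,\Lambda(N_{q_j}(x))}{\Lambda(\mathcal X)}\ge\Lambda(N_{q_j}(x))>0 .
$$

Choose the first $\nu$ for which the left side is at least $\Lambda(N_{q_j}(x))/2$ for all $j$ and all $x$ outside a set of mass at most $m^{-2}$. Draw all $m$ points from $A_\nu$, and predict as in Algorithm 1.

Lemma 4 supplies $4k'_j$ expected points, while (3) needs only $2k'_j$. The proof of Theorem 1(a) therefore applies outside the exceptional set, which adds at most $m^{-2}$ to the loss. ∎

## C. Proofs of the Lower Bounds

We treat the finite space and the cube together, in two cases.

- **Case I:** $J<\log^*n$, and regions on the cube are solid. We use indices $i=0,\dots,J$.
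- **Case II:** the number and shape of the regions are unrestricted. We use only the index $i=0$, with $T_0=1$.

Case II covers $J\ge\log^*n$ in Theorems 1 and 2, as well as the lower bound in Theorem 3. The symbols $p_i$ and $q_i$ are defined afresh in this appendix.

### C.1 Constants and Parameter Settings

Put $\varepsilon=\theta^2/8$ and $\kappa=\min(1/4,L/2)$. Let $c_*=1$ for the finite space and $c_*=50^d$ for the cube. Write $[t]$ for the largest integer power of 2 that is at most $t$. Define

$$
p_i=\big[(\varepsilon T_i/n)^{1/b}\big],\qquad U_i=[p_i^\gamma].
$$

In Case I, let

$$
v_i=\frac{U_{i+1}}{4c_*(i+1)}\quad(0\le i<J),\qquad v_J=1 .
$$

In Case II, let $v_0=U_0/4$. Finally, set

$$
q_i=\big[(\varepsilon v_i/m)^{1/b}\big],\qquad w_i=[q_i^\gamma],\qquad h_i=\min(p_i,w_i).
$$

Since $m\ge n$ and $v_i\le1\le T_i$, we have $q_i\le\min(p_i,\tau)$ and $w_i\le U_i$. Together with $\gamma\le1$, this gives

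$$
q_i\le h_i\le p_i\le U_ih_i/w_i\le U_i. \tag{4}
$$

The geometric growth in (1) implies

$$
\sum_{i:\,p_i\le t}U_i\lesssim t^\gamma. \tag{5}
$$

In particular, $\sum_iU_i\le1$ for $n\ge n_0$.

### C.2 The Hard Distributions

A "cell" is a box obtained from the unit cube by repeated halving, cycling through the coordinates. To construct the finite space we use the unit interval.

Place disjoint cells $Z_i$ of volume $U_i$ consecutively in the binary tree of cells, from left to right in decreasing order of size. We call these "zones". Their complement is a union of cells of distinct sizes, which we call "outer cells".

By (4), zone $i$ has the following nested subdivisions into cells.

| Name | Volume |
|---|---|
| group | $U_ih_i/w_i$ |
| block | $p_i$ |
| site | $h_i$ |
| tile | $q_i$ |

The zone has $w_i/h_i$ groups, each containing $U_i/w_i$ sites.

A "configuration" $\omega$ selects at most one site in each group, and assigns a sign to every tile of each selected site. A group with a selected site is "occupied". Let $\varphi_i(\omega)$ be the fraction of occupied groups in zone $i$, and let $\varphi=\sum_i\varphi_i$.

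A configuration determines a partition into cells of four kinds:

1. the outer cells;
2. the blocks containing no selected site;
3. the tiles of the selected sites;
4. the maximal cells in the remainder of each block containing a selected site.

Within one block, the cells of the fourth kind have distinct sizes. Give each cell $Q$ of the third kind its assigned sign $\sigma_Q$, and give all other cells the sign $+1$. On $Q$, define $f_\omega=\kappa\sigma_Q\psi_Q$, where $\psi_Q$ depends on the space.

**The finite space.** Its points are the outer cells and all tiles, selected or not, with masses equal to their volumes. The distance between distinct points is the volume of the smallest cell containing both. This is an ultrametric, and it does not depend on $\omega$. We take $\psi_Q=\mu(Q)^\alpha$.

**The cube.** We take $\psi_Q(x)=\operatorname{dist}(x,\partial Q)^{\alpha d}$. A cell of volume $a$ has all its sides between $a^{1/d}/2$ and $2a^{1/d}$.

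In both spaces, $\psi_Q$ is positive almost everywhere on $Q$, and

$$
\psi_Q\le\mu(Q)^\alpha,\qquad \int_Q\psi_Q^s\,d\mu\gtrsim\mu(Q)^{1+\alpha s}. \tag{6}
$$

**Lemma 5.** *If $\varphi(\omega)\le2$ and $C\ge C_0$, then $\eta_\omega=1/2+f_\omega$ is admissible.*

*Proof.* We first check smoothness. In the finite space, $f_\omega$ is constant on each cell of the partition. If $x,x'$ lie in different cells, both cells have mass at most $\rho(x,x')/2=\mu(B^o(x,\rho(x,x')))$. The claim follows from $2\kappa\le L$.

On the cube, let $r=\rho(x,x')$. Within one cell, $\psi_Q$ changes by at most $r^{\alpha d}$, because $\alpha d\le1$. Points in different cells are each within distance $r$ of their own cell's boundary. In both cases,

$$
|f_\omega(x)-f_\omega(x')|\le2\kappa r^{\alpha d}\le L\mu(B^o(x,r))^\alpha .
$$

For the margin condition, let $V(t)$ be the total mass of the partition cells of volume at most $t$, where $t\le1$. We claim that $V(t)\lesssim t^\gamma$. Outer cells contribute at most $2t$. Zones with $p_i\le t$ contribute $O(t^\gamma)$ by (5). Zones with $q_i>t$ contribute nothing.

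Suppose then that $q_i\le t<p_i$. The selected sites of zone $i$ have total mass $\varphi_iw_i\le\varphi_it^\gamma$. Cells of the fourth kind exist only if $h_i<p_i$, in which case the zone has a single group. They therefore contribute at most $2\varphi_it$. Summing over $i$ and using $\varphi\le2$ proves the claim.

In the finite space, $\mu(|f_\omega|\le\kappa t^\alpha)=V(t)$. On the cube, the fraction of a cell of volume $a>t$ lying within $t^{1/d}$ of its boundary is $O((t/a)^{1/d})$. Since $\gamma<1/d$,

$$
\mu(|f_\omega|\le\kappa t^\alpha)\lesssim t^\gamma+\sum_{\text{dyadic }a>t}a^\gamma(t/a)^{1/d}\lesssim t^\gamma .
$$

As $\gamma=\alpha\beta$, this is the margin condition in both spaces. ∎

### C.3 Some Zone Is Always Neglected

Call a tile $Q\subseteq Z_i$ "starved" if $\Lambda(Q)\le mq_i/v_i$. This event is determined by the first stage and the learner's random seed.

**Lemma 6.** *For every permitted choice of regions and budgets, there is a zone in which at least three quarters of the tiles are starved.*

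*Proof.* In Case II, $\Lambda(\mathcal X)\le m$. The tiles that are not starved therefore have total mass at most $v_0=U_0/4$.

In Case I, we first show that the tiles meeting a permitted region $R$ have total mass at most $c_*\mu(R)$. In the finite space, tiles are points, so this is immediate.

On the cube, $R$ is a union of balls of mass at least $\tau$. Their radii $r$ may be taken between $\tau^{1/d}/2$ and 1. A tile has diameter at most $2\tau^{1/d}\le4r$, so a tile meeting one of these balls lies in its five-fold dilate. Apply Vitali's lemma to the dilates. The selected original balls are disjoint subsets of $R$, so the union of all the dilates has mass at most $\sum(50r)^d\le50^d\mu(R)$.

Now order the regions so that $\mu(R_1)\le\dots\le\mu(R_{J+1})=1$. Let $i$ be the largest index in $\{1,\dots,J\}$ with $\mu(R_i)<v_{i-1}$, or $i=0$ if there is none.

If $i\ge1$, the tiles meeting $R_1\cup\dots\cup R_i$ have total mass at most $c_*\,i\,v_{i-1}=U_i/4$. If $i=0$, there are no such tiles. By the choice of $i$, every later region has mass at least $v_i$. Hence every other tile of $Z_i$ is starved. ∎

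### C.4 The Loss on One Tile

Fix a learner, and include its random seed in the first-stage data. The next lemma says that if a tile is often starved when its block is easy, then the learner incurs a loss there when the block is made hard.

**Lemma 7.** *Let $Q\subseteq Z_i$ be a tile whose group is unoccupied in $\omega$. Form $\omega^+$ and $\omega^-$ by selecting the site containing $Q$, giving its other tiles any fixed signs, and giving $Q$ the sign $+$ or $-$. Averaged over these two configurations, the expected loss on $Q$ is at least a constant times*

$$
q_i^{1+\alpha s}\,e^{-4\varepsilon T_i}\,\Pr\nolimits_\omega(Q\text{ is starved})^4 .
$$

*Proof.* Let $P_0,P_+,P_-$ be the first-stage laws under $\omega,\omega^+,\omega^-$. Put $W_\pm=dP_\pm/dP_0$, and let $A$ be the event that $Q$ is starved.

All conditional probabilities lie in $[1/4,3/4]$. The functions $f_\omega$ and $f_{\omega^\pm}$ differ only on one block, and there by at most $2\kappa p_i^\alpha$. The $\chi^2$-divergence for one labeled point is thus at most $\frac{16}3p_i(2\kappa p_i^\alpha)^2\le2p_i^b$. Consequently,

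$$
\mathbb E_0[1/W_\pm]\le(1+2p_i^b)^n\le e^{2\varepsilon T_i}.
$$

Two applications of the Cauchy–Schwarz inequality give

$$
P_0(A)^2\le\mathbb E_0\big[\mathbb 1_A\sqrt{W_+W_-}\big]\ \mathbb E_0\big[(W_+W_-)^{-1/2}\big]
\le e^{2\varepsilon T_i}\int_A\sqrt{dP_+\,dP_-}. \tag{7}
$$

Now fix a first-stage outcome in $A$. The second-stage draws are independent, and their laws under $\omega^+$ and $\omega^-$ differ only in the labels on $Q$. The Hellinger affinity of the Bernoulli laws with means $1/2\pm y$ is $\sqrt{1-4y^2}\ge1-4y^2$. Affinities multiply over independent draws, so the second-stage affinity is at least

$$
1-4\kappa^2q_i^{2\alpha}\Lambda(Q)\ge1-\frac{mq_i^b}{4v_i}\ge\frac12 .
$$

Let $\bar P_\pm$ be the laws of the data from both stages. By (7), their affinity is at least $\frac12e^{-2\varepsilon T_i}P_0(A)^2$. Le Cam's inequality, $\int\min(dP,dP')\ge\frac12\big(\int\sqrt{dP\,dP'}\big)^2$, then gives

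$$
\int\min(d\bar P_+,d\bar P_-)\ge\tfrac18e^{-4\varepsilon T_i}P_0(A)^4 .
$$

The two Bayes classifiers disagree almost everywhere on $Q$. For any classifier, its two losses on $Q$ therefore sum to $\int_Q(\kappa\psi_Q)^s\,d\mu$. By (6), this is at least a constant times $q_i^{1+\alpha s}$. Integrating against $\min(d\bar P_+,d\bar P_-)$ finishes the proof. ∎

### C.5 Averaging over Configurations

The neglected zone depends on the data, so it cannot be fixed in advance. We use a prior that places hard sites in all zones at once.

*Proof of Theorem 1(b) and of the lower bounds in Theorems 2 and 3.* Occupy each group of zone $i$ independently with probability $\pi_i=2^{-i-4}$. In an occupied group, choose the site and its signs uniformly. Then $\mathbb E\varphi\le1/8$, so $\Pr(\varphi\le1/4)\ge1/2$.

Let $\mathcal R$ be the learner's largest expected loss over admissible $\eta$. By Lemma 5, $\mathcal R$ is at least the prior mean of $\mathbb 1[\varphi\le2]$ times the expected loss. We count only the loss on tiles of selected sites.

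Fix a tile $Q\subseteq Z_i$. Every configuration that selects its site arises, in exactly one way, by adding that site with some signs to a configuration $\omega$ whose corresponding group is unoccupied. Summed over the new signs, these extensions have prior probability

$$
\Pr(\omega)\,\frac{\pi_i}{1-\pi_i}\,\frac{w_i}{U_i}.
$$

Adding one site increases $\varphi$ by at most 1. Hence the extensions are admissible whenever $\varphi(\omega)\le1/4$.

Put

$$
a_\omega(Q)=\mathbb 1[\text{the group of }Q\text{ is unoccupied in }\omega]\ \Pr\nolimits_\omega(Q\text{ is starved}).
$$

Pair the extensions that differ only in the sign of $Q$, and apply Lemma 7. This gives

$$
\mathcal R\gtrsim\mathbb E_\omega\left[\mathbb 1[\varphi(\omega)\le\tfrac14]\sum_i\pi_iw_iq_i^{\alpha s}e^{-4\varepsilon T_i}\cdot\frac{q_i}{U_i}\sum_{Q\subseteq Z_i}a_\omega(Q)^4\right], \tag{8}
$$

where the inner sum is over the $U_i/q_i$ tiles of zone $i$.

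Fix $\omega$ with $\varphi(\omega)\le1/4$. By Lemma 6 and the union bound, there is an $i$ such that, with probability at least $2^{-i-1}$ under $\omega$, at least three quarters of the tiles of $Z_i$ are starved. At most a quarter of the tiles of $Z_i$ lie in occupied groups. The average of $a_\omega(Q)$ over this zone is therefore at least $2^{-i-2}$. By Jensen's inequality, the average of $a_\omega(Q)^4$ is at least $2^{-4i-8}$.

Since $w_iq_i^{\alpha s}\asymp(v_i/m)^{\theta_s}$ and $4\varepsilon=\theta^2/2$, inequality (8) yields

$$
\mathcal R\gtrsim\min_i\ 2^{-5i}\,e^{-\theta^2T_i/2}\,(v_i/m)^{\theta_s}. \tag{9}
$$

In Case II we have $T_0=1$ and $v_0\asymp n^{-\theta}$, so (9) gives $\mathcal R\gtrsim\Psi_s(n,m,\infty)$.

In Case I we have $v_i\gtrsim(T_{i+1}/n)^\theta/(i+1)$ for all $0\le i\le J$. The term $i=0$ in (9) is thus at least a constant times $\Psi_s(n,m,J)$.

For $i\ge1$, use $T_{i+1}=e^{T_i}$, $T_1\le T_i$, $2^i\le2T_i$ and $\theta^2\le\theta\theta_s<1$. The ratio of the $i$th term to $\Psi_s(n,m,J)$ is at least a constant times

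$$
\frac{2^{-5i}}{i+1}\,e^{-\theta^2T_i/2}\left(\frac{e^{T_i}}{T_1}\right)^{\theta\theta_s}
\ \ge\ \frac{e^{\theta^2T_i/2}}{64\,T_i^{7}}
\ \ge\ \inf_{t\ge1}\frac{e^{\theta^2t/2}}{64\,t^7}\ >\ 0 .
$$

This constant does not depend on $i$, $J$, $n$ or $m$. Hence $\mathcal R\gtrsim\Psi_s(n,m,J)$. ∎
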